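# Worst-case Treatment Effects Over Shallow Networks Have a Critical Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

When outcome models and propensity scores are shallow neural networks of bounded norm, the average treatment effect can be estimated efficiently in every dimension. We show that this fails for the worst-case subpopulation treatment effect (WTE) of Jeong and Namkoong, and we find its minimax rate up to logarithms. Over Barron's class in $d$ dimensions the rate is $n^{-1/2}+n^{-2(d+2)/(5d+4)}$. Over ReLU$^k$ networks it is $n^{-1/2}+n^{-2(d+2k+1)/(5d+4k+3)}$. The critical dimensions are therefore $4$ and $4k+1$. Below them we construct an efficient estimator. Above them no estimator is uniformly root-$n$ consistent, even in a randomized trial with a known covariate distribution. The main tool is a geometric inequality for hyperplane arrangements, which limits the degrees of freedom that a network can spend on a small subpopulation of any shape.

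## 1 Introduction

A treatment that helps the participants of a study may fail in the population where it is deployed. Jeong and Namkoong [13] measure this risk by $\mathrm{WTE}_\alpha$, the least favorable average effect among subpopulations with share at least $\alpha$. They prove that a cross-fitted estimator is asymptotically normal and efficient, provided the conditional average treatment effect (CATE) is learned at rate $o(n^{-1/3})$ in supremum norm. One of their example nuisance models is Barron's class [5], fitted by networks with one hidden layer.

This is the classical example in which machine learning escapes the curse of dimensionality. Its $L^2$ regression rate beats $n^{-1/4}$ in every dimension [9], which suffices for the average treatment effect (ATE) [10]. One might hope that a better estimator extends this guarantee to the WTE.

Consider, however, a randomized trial with five uniformly distributed covariates. We show that no estimator of the WTE is uniformly root-$n$ consistent over Barron's class, even if the density of the CATE is bounded above and below near the relevant quantile. With three covariates an efficient estimator exists, although the CATE cannot be learned faster than $n^{-1/5}$ in supremum norm. The table gives the full picture. Its first three columns show the dimensions that earlier conditions can cover uniformly over each class.

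| Class | Condition of [13] | Condition of [14] | Entropy bound of [2] | Efficient (Theorem 1) | Root-$n$ impossible (Theorem 2) |
|---|---|---|---|---|---|
| Barron | none | $d=1$ | $d=1$ | $d\le3$ | $d\ge5$ |
| ReLU | none | $d=1$ | $d\le2$ | $d\le4$ | $d\ge6$ |
| ReLU$^k$ | $d<k$ | $d<2k$ | $d\le2k$ | $d\le4k$ | $d\ge4k+2$ |

Our estimator concentrates on the people whose CATE is near the threshold that defines the worst-off group (Section 2). They form a small set of unknown shape, which may be a ball, a thin plate or a scattered cloud. We prove that, up to logarithms, no shape is harder than a ball (Section 3). A ball then supplies the matching lower bound (Section 4).

**Related work.** Kallus [14] weakened the supremum-norm requirement to $o(n^{-1/4})$, and we use his form of the augmented score. For the closely related optimal treatment value, Chen, Chen and Gao [8] assume the same rate. Whitehouse et al. [23] need an $L^2$ rate of $o(n^{-3/8})$ when the CATE has a bounded density.

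In the notation of Section 2, our classes contain bumps of width $h$ and height of order $h^k$. Their supremum-norm rate is thus no better than $n^{-k/(2k+d)}$. Their entropy exponent is $d/s$ [20, 21], which corresponds to the $L^2$ rate $n^{-s/(2s+d)}$; see [18] for ReLU networks. Given this entropy, the sieve classifier of Audibert and Tsybakov [2] can guarantee regret no better than $n^{-2/(3+d/s)}$. We find that the correct exponent has $(d-k)/s$ in place of $d/s$. The minimax results in [20] impose Barron regularity on a decision boundary, which is a different model.

Several of our ingredients have precedents. Shrinking bands around a threshold come from active learning [4]. Bach [3] relates network norms to kernel norms, and our function $v_\pi$ is a version of the leverage function studied in [19]. The convex bodies in Appendix A are modeled on Macbeath regions [11], for which volume-sensitive counts appear in [1]. Counting them through the vertices of an arrangement is inspired by Chazelle and Welzl [7]. The lower bound combines a flat-bottomed regression function, as in [2], with moment matching [6, 15].

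## 2 Approach

We observe $n$ independent copies of $D=(X,Y,Z)$, where $X\in\mathcal X=[0,1]^d$, $Z\in\{0,1\}$ and $Y=Y(Z)$. Write $\mu_z(x)=\mathbb E[Y(z)\mid X=x]$, $e(x)=P(Z=1\mid X=x)$ and $\tau=\mu_1-\mu_0$. Fix $\alpha\in(0,1)$. Let $F$ be the distribution function of $\tau(X)$ and $q$ its $(1-\alpha)$-quantile. By [13, Lemma 1],
$$
\mathrm{WTE}_\alpha=\sup_{dQ/dP_X\le1/\alpha}\mathbb E_Q[\tau(X)]=\min_{\eta}\Big\{\eta+\frac1\alpha\mathbb E(\tau(X)-\eta)_+\Big\},\tag{1}
$$
and the minimum is attained at $q$.

**Assumption 1.** $(Y(0),Y(1))$ is independent of $Z$ given $X$, $|Y(z)|\le1$, $1/M\le e\le1-1/M$, and $X$ has a density with values in $[1/M,M]$.

**Assumption 2.** $F(q)=1-\alpha$, and $|u|/M\le|F(q+u)-F(q)|\le M|u|$ for $|u|\le1$.

The covariate density is unknown and need not be smooth. Assumption 2 holds for some $M$ whenever $F$ has a positive derivative at $q$, as in [13].

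Given a family of neurons $\phi_\theta$, let $\|f\|_*$ be the infimum of $\|\nu\|_{\rm TV}$ over signed measures with $f=\int\phi_\theta\,d\nu(\theta)$ on $\mathcal X$. We consider two families, indexed by $\theta=(\omega,b)$.

* **Barron's class.** Here $\phi_\theta(x)=\cos(\omega\cdot x+b)/\max(1,\|\omega\|_1)$ with $\omega\in\mathbb R^d$. This is the class in [13, Appendix A]. We set $k=1$ and $s=(d+2)/2$.
* **ReLU$^k$ networks, for an integer $k\ge1$.** Here $\phi_\theta(x)=(\omega\cdot x-b)_+^k$ with $|\omega|=1$ and $|b|\le2\sqrt d$. We set $s=(d+2k+1)/2$.

In both families the neurons are uniformly bounded and uniformly Lipschitz. For each $m\ge2$ they have a $1/m$-net $\Theta_m$ in supremum norm with at most $m^C$ elements.

**Assumption 3.** $\|\mu_0\|_*,\ \|\mu_1\|_*,\ \|e\|_*\le R$.

Let $\mathcal P$ be the set of laws satisfying Assumptions 1–3, and define
$$
\gamma=\frac{d-k}{s}.
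$$
The value $\gamma=1$ corresponds to $d=4$ for Barron's class and to $d=4k+1$ for ReLU$^k$ networks.

We measure the difficulty of regression on a set $A\subset\mathcal X$ as follows. For a finitely supported probability $\pi$ on neurons and $a\in L^2(\pi)$, put $g_a=\int a(\theta)\phi_\theta\,d\pi(\theta)$. For $\lambda\in(0,1]$, define
$$
v_\pi(x)=\sup\Big\{g_a(x)^2:\ \|a\|_{L^2(\pi)}\le1,\ \int_{\mathcal X}g_a^2\le\lambda\Big\},\qquad
\mathrm{df}(A,\lambda)=\frac1\lambda\sup_\pi\int_Av_\pi(x)\,dx.
$$
Each $\pi$ defines a kernel. Up to constants, $\mathrm{df}(A,\lambda)$ is the largest number of degrees of freedom that ridge regression with such a kernel spends on $A$.

Our regression method first applies a linear smoother tailored to $A$, which uses observations outside $A$ as well. It then fits a small network to the bias of that smoother. Write $\langle y,y'\rangle_m=m^{-1}\sum_{i\le m}y_iy_i'$, and identify a function with its values at $X_1,\dots,X_m$ when needed.

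> **Algorithm 1: Regression on a subpopulation.** The input is $A$, $\lambda$ and $2m$ pairs $(X_i,Y_i)$.
>
> 1. For $w\in L^2(A;\mathbb R^m)$ put $(Ly)(x)=\langle w(x),y\rangle_m$. Choose $w$ to minimize
> $$\max_{\theta\in\Theta_m}\int_A\big\{(\phi_\theta-L\phi_\theta)^2(x)+\lambda\|w(x)\|_m^2\big\}\,dx.\tag{2}$$
> 2. Let $g$ range over $2R$ times the averages of $\lceil m\lambda\rceil$ functions $\pm\phi_\theta$ with $\theta\in\Theta_m$. For each $g$, form the candidate $LY+g-Lg$, clipped to $[-1,1]$.
> 3. Return the candidate with least squared error on those of the last $m$ observations that fall in $A$.

We apply this method on a shrinking sequence of sets. Let $\varepsilon=1/\log n$ and $t_j=2^{-j}$. For large $n$, let $t=t_J$ be the smallest of these numbers such that
$$
t\ge n^{-1/4}\qquad\text{and}\qquad nt^{3+\gamma}\ge(\log n)^{d+12}.\tag{3}
$$

> **Algorithm 2: Cross-fitting for $\mathrm{WTE}_\alpha$.** Split the data into an auxiliary half and a main half. Divide the auxiliary half into $2(J+1)$ equal blocks, and set $A_0=\mathcal X$.
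>
> 1. For $j=0,\dots,J$:
>    * On a fresh block, run Algorithm 1 in each treatment arm with $A_j$ and $\lambda_j=\varepsilon^6t_jt^2$. Call the difference of the fits $\hat\tau_j$.
>    * Set $g_j=\hat\tau_j$ on $A_j$ and $g_j=g_{j-1}$ elsewhere.
>    * Let $q_j$ be the empirical $(1-\alpha)$-quantile of $g_j(X)$ on another fresh block.
>    * Set $A_{j+1}=A_j\cap\{|g_j-q_j|\le t_j/2\}$.
> 2. Set $\hat q=q_J$ and $\hat S=\{g_J>\hat q\}$.
> 3. On the auxiliary half, fit $\hat\mu_0,\hat\mu_1,\hat e$ by Algorithm 1 with $A=\mathcal X$ and $\lambda=n^{-(d+2)/(2d+2)}$. Clip $\hat e$ to $[1/M,1-1/M]$.
> 4. On the main half, compute the scores $\hat\chi=\hat q+\alpha^{-1}\mathbf 1_{\hat S}(X)(\hat\Gamma-\hat q)$, where
> $$\hat\Gamma=\hat\mu_1(X)-\hat\mu_0(X)+\frac{Z(Y-\hat\mu_1(X))}{\hat e(X)}-\frac{(1-Z)(Y-\hat\mu_0(X))}{1-\hat e(X)}.$$
> 5. Swap the halves and repeat. Return the mean $\hat W$ and the sample variance $\hat\sigma^2$ of all the scores.

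## 3 Asymptotics

Our main technical result bounds the degrees of freedom of a set by its volume alone.

**Proposition 1.** If $0<\lambda\le r\le1$ and $|A|\le r$, then
$$
\mathrm{df}(A,\lambda)\le C\log^d(2/\lambda)\;r^{(d+2k)/(2s)}\,\lambda^{-d/(2s)}.
$$

Algorithm 1 turns this into a risk bound without knowing which kernel suits the regression function.

**Proposition 2.** Suppose $|Y|\le1$, the density of $X$ is bounded above and away from zero, and $f=\mathbb E[Y\mid X=\cdot\,]$ has $\|f\|_*\le R$. For any fixed $A$ and $m^{-4/5}\le\lambda\le1$, the output of Algorithm 1 satisfies
$$
\mathbb E\int_A(\hat f-f)^2\le C\Big(\frac{\mathrm{df}(A,\lambda)}m+\lambda\log m\Big).
$$

Let $\Gamma$ be the version of $\hat\Gamma$ with the true nuisances, let $S=\{\tau>q\}$, and put
$$
\psi(D)=q+\alpha^{-1}\mathbf 1_S(X)(\Gamma-q)-\mathrm{WTE}_\alpha,\qquad\sigma_\alpha^2=\operatorname{Var}\psi(D).
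$$
These are the efficient influence function and the efficiency bound of [13].

**Theorem 1.** Uniformly over $\mathcal P$,
$$
\hat W-\mathrm{WTE}_\alpha=\frac1n\sum_{i=1}^n\psi(D_i)+o_p\bigg(n^{-1/2}+\Big(\frac{(\log n)^{d+12}}n\Big)^{2/(3+\gamma)}\bigg),
$$
and $\hat\sigma^2-\sigma_\alpha^2=o_p(1)$. In particular, if $\gamma<1$, then $\sqrt n(\hat W-\mathrm{WTE}_\alpha)/\hat\sigma$ converges in law to $N(0,1)$.

### Sketch of proof for Theorem 1

The proof has three parts. Part I (Appendix A) proves Proposition 1. A measure $\pi$ on ReLU$^k$ neurons is a weighted arrangement of hyperplanes. Around each point we construct a convex body on which every $g_a$ is nearly polynomial, so that $v_\pi$ is large only where this body is small. A small body must be hemmed in by many transversal $d$-tuples of hyperplanes. Each tuple meets in a single point and can serve only polylogarithmically many disjoint bodies. Small bodies are therefore rare.

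Part II (Appendix B) proves Proposition 2. The minimax theorem converts a bound for every $\pi$ into one smoother that works for every neuron.

Part III (Appendix C) shows that the bias of $\hat W$ is $o_p(t^2)$ once the CATE can be learned to accuracy somewhat below $t$ on sets of volume $t$. This calls for $\lambda\approx t^3$, where Proposition 1 gives $\mathrm{df}\lesssim t^{-\gamma}$ up to logarithms. The requirement $t^{-\gamma}/n\ll t^3$ is condition (3). $\diamond$

## 4 Minimax lower bound

The exponent in Theorem 1 cannot be improved in any dimension.

**Theorem 2.** Let $R$ and $M$ exceed constants depending only on $d,k,\alpha$. There is $c>0$ such that, for all large $n$,
$$
\inf_{\tilde W}\sup_{P\in\mathcal P}P\bigg(|\tilde W-\mathrm{WTE}_\alpha|\ge c\Big(n^{-1/2}+\frac{n^{-2/(3+\gamma)}}{(\log n)^{d+1}}\Big)\bigg)\ge\frac13,
$$
where the infimum is over all estimators. The bound still holds when $X$ is uniform, $e\equiv1/2$, $Y(0)\equiv0$, and $\tau(X)$ has a density bounded above and below on a neighborhood of $q$ of fixed length.

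The proof is in Appendix D. Substituting the two values of $\gamma$ in Theorems 1 and 2 gives the rates in the abstract. Both exponents tend to $2/5$ as $d$ grows. Since the design is known in Theorem 2, neither randomization nor unlimited unlabeled covariates restores the parametric rate above the critical dimension.

## 5 Discussion

The efficiency bound of [13] can be attained under much weaker conditions than were known. Above the critical dimension, however, it understates the sample size needed for a guarantee over the whole model. Estimating the WTE to accuracy $\delta$ then takes about $\delta^{-(3+\gamma)/2}$ participants, compared with $\delta^{-2}$ for the ATE.

Our results have three limitations. At the critical dimension we obtain the rate $n^{-1/2}$ only up to logarithms, so efficiency there remains open. Algorithm 1 searches an exponentially large set, and we do not know whether a polynomial-time method attains the same rates. Finally, we assume bounded outcomes and a known bound $R$, and our constants depend on $d$.

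---

**Notation.** Constants $c,C>0$ depend only on $d,k,\alpha,M,R$ and may change between lines. We write $|A|$ for Lebesgue measure and $\mathbb B$ for the Euclidean unit ball. Expectations of fitted functions at $X$ or $D$ treat the fits as fixed, unless we say otherwise.

## A Proof of Theorem 1: Part I

We prove Proposition 1. For Barron's class, every $g_a$ with $\|a\|_{L^2(\pi)}\le1$ is $C$-Lipschitz. Averaging over a subcube of side $h\le1$ that contains $x$ gives $v_\pi(x)\le C(h^2+\lambda h^{-d})$. Taking $h=\lambda^{1/(d+2)}$ yields $\mathrm{df}(A,\lambda)\le Cr\lambda^{-d/(d+2)}$, as claimed.

Now consider ReLU$^k$ neurons, and identify $\theta$ with the hyperplane $\{\omega\cdot x=b\}$. Fix $\pi$ and $u\in(0,1]$. Let $\bar\pi$ be $\pi$ plus a unit mass on each of the $2d$ facet hyperplanes of $\mathcal X$. For $x\in\mathbb R^d$, put $\delta_\theta(x)=|\omega\cdot x-b|$ and
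$$
G_x(z)=\int\big(|\omega\cdot z|-\delta_\theta(x)\big)_+^{2k}\,d\bar\pi(\theta),\qquad B_x=\{z:G_x(z)\le u\}.
$$
The function $G_x$ is even and convex, with $G_x(0)=0$. Hence $B_x$ is symmetric and convex. Let $\rho=u^{1/(2k)}$. The bound $G_x(z)\le(2d+1)|z|^{2k}$ and the facet masses give
$$
c\rho\,\mathbb B\subset B_x,\qquad x+B_x\subset[-\rho,1+\rho]^d\quad\text{for }x\in\mathcal X.\tag{4}
$$

**Lemma 1.** For $x\in\mathcal X$, we have $v_\pi(x)\le C(u+\lambda/|B_x|)$.

**Lemma 2.** For every $V>0$,
$$
|\{x\in\mathcal X:|B_x|\le V\}|\le C\log^d(2/u)\,V^{2k+1}u^{-d}.
$$

Take $V=\lambda/u$ and recall that $2s=d+2k+1$. The lemmas give a constant $C_0$, which we may take to bound $v_\pi$ everywhere, such that
$$
|\{v_\pi>C_0u\}|\le C\log^d(2/u)\,\lambda^{2k+1}u^{-2s}\qquad(0<u\le1).
$$
Let $u_0=(\lambda^{2k+1}/r)^{1/(2s)}$, which lies in $[\lambda,1]$. Then
$$
\int_Av_\pi\le C_0ru_0+C_0\int_{u_0}^1|\{v_\pi>C_0u\}|\,du\le C\log^d(2/\lambda)\,ru_0.
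$$
Dividing by $\lambda$ proves Proposition 1. ∎

### A.1 Proof of Lemma 1

Let $K=(x+B_x)\cap\mathcal X$. By (4), there is a constant $c'>0$ and a point $x'\in x+B_x$ with all coordinates in $[c'\rho,1-c'\rho]$. Contract $x+B_x$ toward $x'$ by the factor $c'/(1+c')$. The image lies in $x+B_x$ by convexity and in $\mathcal X$ by (4). Thus $|K|\ge c|B_x|$.

Let $a$ be feasible in the definition of $v_\pi$, and define the polynomial
$$
p(y)=\int a(\theta)(\omega\cdot y-b)^k\,\mathbf 1\{\omega\cdot x>b\}\,d\pi(\theta).
$$
At $y=x+z$, the neuron $\phi_\theta$ differs from its polynomial counterpart by at most $(|\omega\cdot z|-\delta_\theta(x))_+^k$. So $g_a(x)=p(x)$, and Cauchy–Schwarz gives $(g_a-p)^2\le u$ on $K$.

Polynomials of degree at most $k$ satisfy $\sup_Kp^2\le C|K|^{-1}\int_Kp^2$ on every convex body. Indeed, John's theorem reduces this to the case $\mathbb B\subset K\subset d\,\mathbb B$, where it follows from equivalence of norms. Since $\int_Kp^2\le2\lambda+2u|K|$, the lemma follows. ∎

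### A.2 Proof of Lemma 2

*Step 1: nearby bodies are comparable.* Suppose $z_0=y-x$ and $z$ both lie in $\frac14B_x$. We have $\delta_\theta(y)\ge\delta_\theta(x)-|\omega\cdot z_0|$ and $|\omega\cdot z|+|\omega\cdot z_0|=\max_\pm|\omega\cdot(z\pm z_0)|$. Since $z\pm z_0\in\frac12B_x$, convexity gives
$$
G_y(z)\le G_x(z+z_0)+G_x(z-z_0)\le u.
$$
Hence $\frac14B_x\subset B_y$. If moreover $y-x\in\frac1{16}B_x$, then $x-y\in\frac14B_y$, and we may exchange the two points. Therefore
$$
y\in x+\tfrac1{16}B_x\quad\Longrightarrow\quad\tfrac14B_x\subset B_y\subset4B_x.\tag{5}
$$

*Step 2: reduction to counting.* Let $E=\{x\in\mathcal X:|B_x|\le V\}$. Choose a maximal family $x_1,\dots,x_N\in E$ for which the sets $x_j+\frac1{16}B_{x_j}$ are disjoint. It is finite by (4).

For any $x\in E$, the set $x+\frac1{16}B_x$ meets one of these sets, say the $j$th. Applying (5) twice at a common point gives $B_x\subset16B_{x_j}$, so $x\in x_j+2B_{x_j}$. Thus
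$$
|E|\le2^dNV.\tag{6}
$$

*Step 3: each body has many frames.* Fix $x=x_j$. By John's theorem for symmetric bodies, there is a symmetric positive definite $T=T_j$ with $T\mathbb B\subset B_x\subset\sqrt d\,T\mathbb B$. For a small constant $c_1$, call $(\theta_1,\dots,\theta_d)$ a *frame for $j$* if
$$
\delta_{\theta_i}(x)\le\sqrt d\,|T\omega_i|\ \text{ for all }i,\qquad|\det(T\omega_1,\dots,T\omega_d)|\ge c_1^d\prod_i|T\omega_i|.
$$
Every frame satisfies
$$
\prod_i|T\omega_i|\le C|B_x|\,|\det(\omega_1,\dots,\omega_d)|\le CV.\tag{7}
$$

For each $\omega$, some coordinate vector $e_i$ has $|\omega\cdot Te_i|\ge|T\omega|/\sqrt d$. Summing the inequalities $G_x(Te_i)\le u$ therefore gives
$$
\int|T\omega|^{2k}\,\mathbf 1\Big\{\delta_\theta(x)\le\frac{|T\omega|}{2\sqrt d}\Big\}\,d\bar\pi\le d(4d)^ku.\tag{8}
$$

Let $\zeta$ be a unit vector. Some $z=\beta T\zeta$ with $0<\beta\le\sqrt d$ lies on the boundary of $B_x$. Hence
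$$
u=G_x(z)\le d^k\int|T\omega\cdot\zeta|^{2k}\,\mathbf 1\{\delta_\theta(x)\le\sqrt d\,|T\omega\cdot\zeta|\}\,d\bar\pi.
$$
Take $c_1\le1/(2d)$. The hyperplanes in this integral with $|T\omega\cdot\zeta|<c_1|T\omega|$ are then among those in (8). They contribute at most $d^kc_1^{2k}d(4d)^ku$, which is at most $u/2$ for small $c_1$. Consequently, for every unit vector $\zeta$,
$$
\int|T\omega|^{2k}\,\mathbf 1\{\delta_\theta(x)\le\sqrt d\,|T\omega|,\ |T\omega\cdot\zeta|\ge c_1|T\omega|\}\,d\bar\pi\ge\frac u{2d^k}.\tag{9}
$$

Choose $\theta_1,\dots,\theta_d$ successively from the set in (9), taking $\zeta$ at step $i$ orthogonal to $T\omega_1,\dots,T\omega_{i-1}$. Each $T\omega_i$ is at distance at least $c_1|T\omega_i|$ from the span of its predecessors, so the tuple is a frame. By iterated integration, the integral of $\prod_i|T\omega_i|^{2k}$ over the frames is at least $cu^d$. With (7), this gives
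$$
\bar\pi^{\otimes d}(\text{frames for }j)\ge cu^dV^{-2k}.\tag{10}
$$

*Step 4: each tuple frames few bodies.* Fix a tuple. For every $j$ for which it is a frame, round $|T_j\omega_i|$ up to a power of two $w_i$. By (4), $c\rho\le w_i\le C$. So at most $C\log^d(2/u)$ vectors $(w_1,\dots,w_d)$ occur.

For a given vector, all the corresponding sets $x_j+B_{x_j}$ lie in the parallelepiped
$$
\{y:\delta_{\theta_i}(y)\le2\sqrt d\,w_i\text{ for all }i\}.
$$
Its volume is $C\prod_iw_i/|\det(\omega_1,\dots,\omega_d)|$, which is at most $C|B_{x_j}|$ by (7). Each of the disjoint sets $x_j+\frac1{16}B_{x_j}$ thus occupies a fixed fraction of it, and there are at most $C$ of them.

A tuple is therefore a frame for at most $C\log^d(2/u)$ indices. Sum (10) over $j$ and use that $\bar\pi$ has mass $2d+1$. This gives $N\le C\log^d(2/u)V^{2k}u^{-d}$, and (6) completes the proof. ∎

## B Proof of Theorem 1: Part II

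We prove Proposition 2, writing $\mathrm{df}$ for $\mathrm{df}(A,\lambda)$. We use two published results.

* **Optimistic rates** [22, Theorem 1, applied to squared loss with zero response]. Let $\mathcal H$ be uniformly bounded, with worst-case Rademacher complexity $\mathfrak R_m$. With probability at least $1-1/m$, every $g\in\mathcal H$ satisfies
$$\mathbb Eg(X)^2\le2\|g\|_m^2+C\big(\mathfrak R_m^2\log^3m+m^{-1}\log m\big).$$
* **Hold-out selection** [12, Theorem 7.1]. Consider least squares selection among $N$ bounded candidates, using $m$ fresh observations with bounded responses. Its expected squared $L^2(P_X)$ error is at most twice that of the best candidate, plus $C(1+\log N)/m$.

*Step 1: the value of (2).* Let $\mathcal H$ be the convex hull of $\{\pm\phi_\theta:\theta\in\Theta_m\}$. It is generated by polynomially many bounded functions, so $\mathfrak R_m^2\le C\log m/m$. Since $\lambda\ge m^{-4/5}$, with probability at least $1-1/m$,
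$$
\int_{\mathcal X}g^2\le C(\|g\|_m^2+\lambda)\qquad\text{for all }g\in\mathcal H.\tag{11}
$$
The complementary event adds at most $4/m$ to the risk. Condition on $X_1,\dots,X_m$ satisfying (11).

The objective (2) is continuous and strongly convex in $w$, so it has a unique minimizer. By the minimax theorem, its value is
$$
\max_\pi\ \inf_w\int_A\Big\{\int\big(\phi_\theta(x)-\langle w(x),\phi_\theta\rangle_m\big)^2d\pi(\theta)+\lambda\|w(x)\|_m^2\Big\}dx,
$$
where $\pi$ ranges over probabilities on $\Theta_m$.

For fixed $\pi$ we minimize separately at each $x$. Let $Ua=(g_a(X_i))_{i\le m}$ and $\varphi_x(\theta)=\phi_\theta(x)$. The ridge regression identity gives
$$
\begin{aligned}
\min_{w\in\mathbb R^m}\big\{\|\varphi_x-U^*w\|_{L^2(\pi)}^2+\lambda\|w\|_m^2\big\}
&=\langle\varphi_x,(I+U^*U/\lambda)^{-1}\varphi_x\rangle_{L^2(\pi)}\\
&=\sup\big\{g_a(x)^2:\|a\|_{L^2(\pi)}^2+\|g_a\|_m^2/\lambda\le1\big\}.
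\end{aligned}
$$
The minimizer is linear in $\varphi_x$, hence bounded and measurable in $x$. Every feasible $a$ in the last line has $g_a\in\mathcal H$, so (11) gives $\int g_a^2\le C\lambda$. The supremum is thus at most $Cv_\pi(x)$. We conclude that the chosen smoother satisfies
$$
\max_{\theta\in\Theta_m}\int_A(\phi_\theta-L\phi_\theta)^2\le C\lambda\,\mathrm{df},\qquad\int_A\|w(x)\|_m^2\,dx\le C\,\mathrm{df}.\tag{12}
$$

*Step 2: a good candidate.* Choose $f_0\in2R\mathcal H$ with $\|f-f_0\|_\infty\le2R/m$. The residuals are conditionally independent and centered, so
$$
\mathbb E(LY-Lf_0)^2(x)\le C\|w(x)\|_m^2/m.
$$

We now use Maurey's sampling argument, as in [5]. Draw $K=\lceil m\lambda\rceil$ signed neurons independently from a mixture representing $f_0/(2R)$, and let $g$ be $2R$ times their average. By (12), the expectation of $\int_A((I-L)(g-f_0))^2$ is at most $C\lambda\,\mathrm{df}/K\le C\,\mathrm{df}/m$. Fix a realization of $g$ that meets this bound. We have
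$$
LY+g-Lg-f=(LY-Lf_0)+(I-L)(g-f_0)+(f_0-f).
$$
This candidate therefore has expected squared error at most $C(\mathrm{df}/m+m^{-2})$ on $A$. Clipping can only reduce the error.

*Step 3: selection.* The logarithm of the number of candidates is at most $Cm\lambda\log m$. Extend the candidates by zero outside $A$, and apply the hold-out bound to the response $\mathbf 1_A(X)Y$. The bounds on the density of $X$ complete the proof. ∎

## C Proof of Theorem 1: Part III

Let $\mathcal E_j$ be the event that
$$
\mathbb E\big[\mathbf 1_{A_j}(X)(\hat\tau_j-\tau)^2(X)\big]\le\varepsilon^3t_jt^2\tag{13}
$$
and that the empirical distribution function defining $q_j$ is uniformly within $\varepsilon t$ of that of $g_j(X)$. Put $C_1=4M+1$, and take $n$ large enough that $C_1\varepsilon\le1/8$.

**Lemma 3.** On $\mathcal E_0\cap\dots\cap\mathcal E_j$, we have $|q_j-q|\le C_1\varepsilon t_j$ and $P(A_{j+1})\le2Mt_j$.

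*Proof.* Let $\mathcal N=\bigcup_{i\le j}\{x\in A_i:|\hat\tau_i-\tau|>\varepsilon t_i\}$. By (13),
$$
P(\mathcal N)\le\sum_{i\le j}\varepsilon t^2/t_i\le2\varepsilon t.
$$
Assume the lemma for the earlier stages. If $x\in A_i\setminus A_{i+1}$ with $i<j$, then
$$
g_j(x)=\hat\tau_i(x),\qquad|\hat\tau_i(x)-q|>3t_i/8.\tag{14}
$$
If also $x\notin\mathcal N$, then $\tau(x)$ is on the same side of $q$ as $g_j(x)$, at distance more than $t_i/4$. On $A_j\setminus\mathcal N$ we have $|g_j-\tau|\le\varepsilon t_j$. Hence, outside $\mathcal N$,
$$
g_j>q+C_1\varepsilon t_j\ \Rightarrow\ \tau>q+4M\varepsilon t_j,\qquad g_j\le q-C_1\varepsilon t_j\ \Rightarrow\ \tau\le q-4M\varepsilon t_j.
$$
By Assumption 2, the two events concerning $g_j$ have probabilities at most $\alpha-2\varepsilon t$ and $1-\alpha-2\varepsilon t$. This proves the bound on $q_j$.

It follows that $|\tau-q|\le3t_j/4$ on $A_{j+1}\setminus\mathcal N$. So $P(A_{j+1})\le\frac32Mt_j+2\varepsilon t\le2Mt_j$. ∎

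**The events are likely.** Condition on the earlier blocks, and suppose $\mathcal E_0,\dots,\mathcal E_{j-1}$ hold. Then $|A_j|\le Ct_j$. Except with exponentially small probability, each arm of the next block has at least $cn/\log n$ units. Given the treatment indicators, these units are i.i.d. within each arm, with covariate density in $[M^{-2},M^2]$.

Since $\lambda_j\ge\varepsilon^6n^{-3/4}$, Propositions 1 and 2 apply. Using $d<2s$, the left side of (13) has mean at most
$$
C\Big(\frac{(\log n)^{d+7}}n\,t_j^{k/s}t^{-d/s}+\varepsilon^5t_jt^2\Big)\le C\varepsilon^5t_jt^2.
$$
The inequality uses (3) and $t_j^{k/s}t^{-d/s}\le t_jt^{-1-\gamma}$, which holds because $k\le s$ and $t\le t_j$.

Markov's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality show that $\mathcal E_j$ fails with conditional probability $O(\varepsilon^2)$. There are $O(1/\varepsilon)$ stages, so all the events hold with probability $1-O(\varepsilon)$.

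**The selected subpopulation is nearly worst.** Suppose all the events hold, and put
$$
\mathcal R=\mathbb E\big[|\tau(X)-q|\,\mathbf 1_{\hat S\triangle S}(X)\big].
$$
Let $x\in\hat S\triangle S$. There are two cases.

* Suppose $x\in A_i\setminus A_{i+1}$ with $i<J$. By (14) and Lemma 3, $|\hat\tau_i-\tau|\ge|\tau-q|+3t_i/8$ at $x$. Hence $|\tau-q|\le3(\hat\tau_i-\tau)^2/t_i$. By (13), such points contribute at most $3J\varepsilon^3t^2$ to $\mathcal R$.
* Suppose $x\in A_J$. Then $|\tau-q|\le|\hat\tau_J-\tau|+C_1\varepsilon t$. So either $|\tau-q|\le(C_1+1)\varepsilon t$ or $|\tau-q|\le C(\hat\tau_J-\tau)^2/(\varepsilon t)$. By Assumption 2 and (13), such points contribute at most $C\varepsilon^2t^2$.

Assumption 2 also gives $P(\hat S\triangle S)\le2M\varepsilon t+\mathcal R/(\varepsilon t)$. We obtain
$$
\mathcal R\le C\varepsilon^2t^2,\qquad P(\hat S\triangle S)\le C\varepsilon t,\qquad|\hat q-q|\le C\varepsilon t.\tag{15}
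$$

**The expansion.** Apply Propositions 1 and 2 with $A=\mathcal X$, and note that $2s\ge d+2$. Each of $\hat\mu_0,\hat\mu_1,\hat e$ has mean squared $L^2$ error at most
$$
Cn^{-(d+2)/(2d+2)}\log^dn=o(n^{-1/2}).
$$
Direct calculation gives
$$
\mathbb E[\hat\Gamma\mid X]-\tau=(\hat e-e)\Big(\frac{\hat\mu_1-\mu_1}{\hat e}+\frac{\hat\mu_0-\mu_0}{1-\hat e}\Big),
$$
whose $L^1$ norm is therefore $o_p(n^{-1/2})$. By (1), (15) and $P(S)=\alpha$,
$$
\mathbb E\hat\chi-\mathrm{WTE}_\alpha=-\frac{\mathcal R}\alpha+(\hat q-q)\Big(1-\frac{P(\hat S)}\alpha\Big)+o_p(n^{-1/2})=o_p(t^2).
$$

Let $\chi=\mathrm{WTE}_\alpha+\psi$. The same bounds give $\mathbb E(\hat\chi-\chi)^2=o_p(1)$. By Chebyshev's inequality, conditional on the auxiliary half, the average of $\hat\chi-\chi$ over the main half is $o_p(t^2)$. Averaging the two halves and using the definition of $t$ proves the expansion.

The scores are bounded, so their $L^2$ convergence also gives consistency of $\hat\sigma^2$. Assumption 2 bounds $\sigma_\alpha^2\ge\alpha^{-2}\operatorname{Var}(\tau(X)-q)_+$ away from zero. The normal limit for $\gamma<1$ follows from the central limit theorem. All the bounds above are uniform over $\mathcal P$. ∎

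## D Proof of Theorem 2

Let $X$ be uniform, $e\equiv1/2$ and $Y(0)\equiv0$. Let $Y(1)\in\{-1,1\}$ have conditional mean $\tau(X)$.

First take $\tau(x)=(x_1-1+\alpha)/4$ and its shift by $cn^{-1/2}$. The two WTEs differ by $cn^{-1/2}$, and the Kullback–Leibler divergence between the samples is $O(c^2)$. Le Cam's two-point bound proves the theorem when $\gamma\le1$. From now on assume $\gamma>1$, so that $d\ge5$ and $s<d$.

### D.1 Network norms of localized functions

**Lemma 4.** Let $g$ be supported in $\mathbb B$, with $\|g\|_{L^2}\le1$ and $\|g\|_{H^d}\le\Lambda^d$ for some $\Lambda\ge1$. For all $x_0$ and $\ell>0$,
$$
\|g((\cdot-x_0)/\ell)\|_*\le C(1+\ell^{-k})\Lambda^s.
$$

*Proof.* For Barron's class, Fourier inversion bounds the norm by $C(1+\ell^{-1})\int(1+|\xi|)|\hat g(\xi)|\,d\xi$. By Cauchy–Schwarz and $d>2$, this integral is at most
$$
\Lambda\,\big\|(1+|\xi|/\Lambda)^{1-d}\big\|_{L^2}\,\big\|(1+|\xi|/\Lambda)^d\hat g\big\|_{L^2}\le C\Lambda^{1+d/2}.
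$$

For ReLU$^k$ networks we use Radon inversion, as in [16, 17]. Fourier inversion in polar coordinates gives $g(z)=\int_{S^{d-1}}H_\omega(\omega\cdot z)\,d\omega$, where $\hat H_\omega(r)=c_d|r|^{d-1}\hat g(r\omega)$. By Cauchy–Schwarz and Plancherel,
$$
\|H_\omega^{(k+1)}\|_{L^1(\mathbb R)}\le C\|r^{k+1}\hat H_\omega(r)\|_{H^1(\mathbb R)}.
$$
Integrating over $\omega$ yields
$$
\Big(\int\|H_\omega^{(k+1)}\|_{L^1}\,d\omega\Big)^2\le C\int(1+|\xi|)^{d+2k+1}\big(|\hat g|^2+|\nabla\hat g|^2\big)\,d\xi\le C\|g\|_{H^s}^2\le C\Lambda^{2s}.
$$
The middle inequality uses the compact support of $g$. The last one is interpolation.

Rescaling by $\ell$ multiplies each $L^1$ norm by $\ell^{-k}$. Apply Taylor's formula with integral remainder on $[-\sqrt d,\sqrt d]$ to each rescaled ridge function. On $\mathcal X$, this writes $g((\cdot-x_0)/\ell)$ as a mixture of neurons of total variation at most $C\ell^{-k}\Lambda^s$, plus a polynomial of degree at most $k$.

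Since $\|g\|_\infty\le C\|g\|_{H^s}$, the polynomial is bounded on $\mathcal X$ by $C(1+\ell^{-k})\Lambda^s$. The neurons with $b\le-\sqrt d$ span the polynomials of degree at most $k$ on $\mathcal X$. By equivalence of norms, the network norm of the polynomial obeys the same bound. ∎

### D.2 Proof of main result

**Construction.** Let $x_0=(1-\alpha/2,1/2,\dots,1/2)$. Let $0\le\zeta\le1$ be a smooth cutoff, equal to one on $x_0+\frac\alpha8\mathbb B$ and supported in $x_0+\frac\alpha4\mathbb B$. Define
$$
\tau_0(x)=\zeta(x)|x-x_0|^d+(1-\zeta(x))\frac{x_1-1+\alpha}4.
$$
Then $|\tau_0|\le1/4$ and $P(\tau_0(X)>0)=\alpha$. The function $\tau_0$ extends to a compactly supported element of $H^d$, so $\|\tau_0\|_*\le C$ by Lemma 4. On a fixed interval $(-c_0,c_0)$, the density of $\tau_0(X)$ is $4+|\mathbb B|\mathbf 1\{y>0\}$. The term $4$ comes from outside the support of $\zeta$.

For a small constant $\eta\in(0,1)$, chosen below, set
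$$
t=n^{-1/(3+\gamma)},\qquad m=\lceil\log n\rceil,\qquad\ell^d=\eta t/m,\qquad h^d=1/(nt^2).
$$
For large $n$, the box $x_0+[\ell/4,\ell/2]\times[0,\ell/m]^{d-1}$ lies in $x_0+\ell\mathbb B$, where $\tau_0=|x-x_0|^d$. Fill it with a grid of $N$ disjoint open balls of radius $h$, with centers $z_i$ at spacing $2h$. Then
$$
p:=Nh^d\asymp\ell^d/m^{d-1},\qquad N\asymp\eta\,n^{\gamma/(3+\gamma)}/m^d.
$$
Let $0\le\beta\le1$ be a nonzero smooth radial function supported in $\mathbb B$. For $\xi\in[-1,1]^N$, put
$$
\tau_\xi(x)=\tau_0(x)+t\sum_{i=1}^N\xi_i\,\beta\big((x-z_i)/h\big).
$$
Apply Lemma 4 with $\Lambda=C\ell/h$. Using $\ell^d\le t$ and $s\ge k$,
$$
\|\tau_\xi-\tau_0\|_*\le Ct\ell^{s-k}h^{-s}\le C(nt^{3+\gamma})^{s/d}=C.
$$
So Assumptions 1 and 3 hold.

By Bernstein's theorem on polynomial approximation of $|a|$ and duality [6, 15], there are probabilities $\nu_0,\nu_1$ on $[-1,1]$ whose first $m$ moments agree and which satisfy
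$$
\int a_+\,d\nu_1(a)-\int a_+\,d\nu_0(a)\ge c/m.\tag{16}
$$
By Carathéodory's theorem, each can be taken to have at most $m+2$ atoms. Under hypothesis $j\in\{0,1\}$, draw the $\xi_i$ independently from $\nu_j$.

**Every realization satisfies Assumption 2.** Fix an atom $a$ and a radius $r\in(0,1)$. On the sphere $|x-z_i|=rh$ in a ball with $\xi_i=a$, the perturbation is a constant depending only on $a$ and $r$. For a uniform point on this sphere,
$$
|x-x_0|^2=|z_i-x_0|^2+r^2h^2+2rh|z_i-x_0|\,U,
$$
where $U$ is one coordinate of a uniform direction. Since $d\ge3$, the variable $U$ has a bounded density. As $|x-x_0|\asymp\ell$, the conditional density of $\tau_\xi$ on the sphere is at most $C/(\ell^{d-1}rh)$.

For fixed $a$ and $r$, a given value of $\tau_\xi$ can occur only in balls that meet one particular sphere centered at $x_0$. Along a row parallel to the first axis, $|z_i-x_0|$ increases by at least $ch$ at each step. So only $O(1)$ balls per row qualify, and there are at most $(\ell/(mh))^{d-1}$ rows. Summing over atoms, the perturbed balls contribute density at most
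$$
C(m+2)\Big(\frac\ell{mh}\Big)^{d-1}\int_0^1\frac{h^dr^{d-1}}{\ell^{d-1}rh}\,dr\le C.
$$

Thus the density of $\tau_\xi(X)$ lies in $[4,C]$ on $(-c_0,c_0)$. Also $|P(\tau_\xi(X)>0)-\alpha|\le Cp$, so $|q|\le Cp$, which tends to zero. Assumption 2 follows for large $M$.

**The WTEs are separated.** The objective in (1) has derivative $O(p)$ between $0$ and $q$. Hence $\mathrm{WTE}_\alpha=\alpha^{-1}\mathbb E\tau_\xi(X)_++O(p^2)$. On the perturbed balls $0\le\tau_0\le\ell^d$, and $p\le\ell^d=\eta t/m$. Therefore
$$
\mathrm{WTE}_\alpha=W_0+\frac{pt\int\beta}\alpha\cdot\frac1N\sum_i(\xi_i)_++O(\eta pt/m),
$$
where $W_0$ does not depend on $\xi$ and the implied constant does not depend on $\eta$.

The average has standard deviation at most $N^{-1/2}=o(1/m)$. Choose $\eta$ small. By (16), with probability tending to one, the WTE under the two hypotheses lies in two deterministic intervals separated by
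$$
\Delta=cpt/m\asymp t^2/m^{d+1}.
$$

**The hypotheses are indistinguishable.** The covariates and treatments have the same law under both hypotheses, so condition on them. The outcomes in different balls are then independent.

Suppose ball $i$ contains $n_i$ treated units. Their likelihood ratio relative to $\tau_0$ is $\prod_l(1+\xi_iV_l)$, where
$$
V_l=\frac{Y_l\,t\,\beta((X_l-z_i)/h)}{1+Y_l\tau_0(X_l)}.
$$
Under $\tau_0$, the $V_l$ are independent and centered, with variance at most $2t^2$.

Expand the product and integrate against $\nu_1-\nu_0$. The terms of degree at most $m$ vanish, and the remaining monomials are orthogonal. The difference of the two mixture likelihood ratios thus has second moment at most $4\sum_{j>m}\binom{n_i}j(2t^2)^j$.

We have $\mathbb E\binom{n_i}j\le(|\mathbb B|nh^d)^j/j!$ and $nh^dt^2=1$. Summing over the balls and applying Jensen's inequality, the total variation distance between the two mixtures is at most
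$$
N\Big(\sum_{j>m}\frac{(2|\mathbb B|)^j}{j!}\Big)^{1/2}.
$$
This tends to zero, since $N\le n$ and $m\ge\log n$.

An estimator with error below $\Delta/2$ with probability above $2/3$ throughout the model would give a test whose two error probabilities sum to at most $2/3+o(1)$. That is impossible when the total variation distance tends to zero. Since $\Delta\asymp n^{-2/(3+\gamma)}(\log n)^{-d-1}$ dominates $n^{-1/2}$ for $\gamma>1$, the theorem follows. ∎
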